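# ON THE COMPLEXITY OF FINDING APPROXIMATIVE ROOTS OF MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsolvable monotone equation is corrected by means of $m$ parameters. The corrected equations are generated by a Lipschitz mapping that is jointly monotone in the unknown and the parameters. We determine how many evaluations of this mapping are needed to find a correction that is $\varepsilon$-optimal for a convex Lipschitz criterion, together with a point of residual at most $\varepsilon$, when an exact pair lies in a known ball. For fixed $m$ and unrestricted dimension of the unknown, the number has exact order $\varepsilon^{-\chi}$ with $\chi=2(m+2)^2/((m+2)^2+4)$, for both deterministic and randomized methods. We also determine how it depends on a prescribed bound for the norm of the answer. For gradients of convex functions with one correctable equation, the exponent is $6/7$.

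**Keywords:** Monotone mappings, improper problems, optimal correction, approximative roots, oracle complexity, lower bounds.

## 1. INTRODUCTION

When a model of optimization or equilibrium has no solution, one may change some of its data as little as possible and solve the changed model. This approach was developed for improper mathematical programs in [1]. Popov [2] extended it to monotone equations. In this paper we find its computational cost.

Let $E$ be a Euclidean space. A mapping $T:E\to2^E$ is monotone if $\langle u-u',z-z'\rangle\ge0$ whenever $u\in Tz$ and $u'\in Tz'$. Following [2], include a possibly unsolvable equation $Tz\ni0$ in a family

$$T(\lambda)z\ni0,\qquad\lambda\in\mathbb R^m,\tag{1}$$

generated by a monotone mapping $F$ on $E\times\mathbb R^m$:

$$T(\lambda)z=\{u:\ (u,h)\in F(z,\lambda)\text{ for some }h\}.\tag{2}$$

Let $W$ be the set of $\lambda$ for which (1) is solvable, $R$ a set of admissible corrections, and $d$ a convex criterion. The problem of optimal correction is

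$$\min\{d(\lambda):\ \lambda\in R\cap W\}.\tag{3}$$

The roots of (1) at an optimal $\lambda$ are called approximative roots. In [2] the mapping $\partial d$ may also be replaced by a general monotone mapping $S$. A regularization scheme is shown there to approach the optimal correction, but the work it requires is not estimated. Its points $z$ typically go to infinity.

For a solvable Lipschitz monotone equation, a residual $\varepsilon$ costs order $\varepsilon^{-1}$ evaluations [3-6]. For unsolvable problems, the rates in [7-9] concern the least shift of the whole right-hand side in a Hilbert norm. Gradient flows for other convex criteria are studied in [10]. Without a structural assumption such as (2), correction of convex programs is NP-hard [11]. We know of no matching bounds for (1)-(3) with any fixed $m\ge1$.

Under the assumptions of [2] the set $W$ is almost convex, so one might expect a few parameters to add only logarithmic factors to $\varepsilon^{-1}$. We show that every parameter changes the exponent. Under conditions (a)-(c) below, and with $\dim E$ unrestricted, the exact exponents for $m=1,2,3,4,\dots$ are

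$$\frac{18}{13},\quad\frac85,\quad\frac{50}{29},\quad\frac95,\quad\dots$$

If the answer must have norm comparable to that of an exact root, the exponent rises to $1+m/2$. Thus no method of optimal order can avoid the growth of $z$ seen in [2].

Our method uses the inexact proximal step of [12] and the enlargements of monotone mappings, with their averaging formula, from [13]. The lower bound uses smoothed maxima as in [14] and random rotations as in [15]. A chain built from a weighted simplex and a skew-symmetric matrix appears, for a different problem, in [16]. The new elements are a search on two scales, which keeps its progress after a wrong guess of the parameter, and a system of chains on all intermediate scales, which shows that this search is optimal.

## 2. MAIN RESULTS

We use the following conditions.

(a) $F(z,\lambda)=F_0(z,\lambda)+Bz\times\{0\}$, where $F_0$ is single-valued, monotone and $L$-Lipschitz on $E\times\mathbb R^m$, and $B$ is maximal monotone on $E$.

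(b) The set $R$ is closed and convex. The function $d$ is convex and $1$-Lipschitz on $\mathbb R^m$.

(c) There is a pair $(z,\lambda)$ with $\lambda\in R$, $T(\lambda)z\ni0$ and $\|(z,\lambda)\|\le D$.

The pairs in (c) form a compact set. Let $(z^*,\lambda^*)$ minimize $d(\lambda)$ on it, and put $d^*=d(\lambda^*)$. If an optimal correction and its approximative root form such a pair, then $d^*$ is the optimal value of (3).

Call $(z,\lambda)$ an *$(\varepsilon,\rho)$-solution* if

$$\lambda\in R,\qquad d(\lambda)\le d^*+\varepsilon D,\qquad\operatorname{dist}(0,T(\lambda)z)\le\varepsilon LD,\qquad\|z\|\le\rho D.$$

The value $\rho=\infty$ is allowed.

A method knows $B,R,d,L,D$ and may evaluate $F_0$ at arbitrary points. Each evaluation is a *call*. Let $\mathcal N_m(\varepsilon,\rho)$ be the least number of calls with which some method finds an $(\varepsilon,\rho)$-solution of every problem satisfying (a)-(c), in every dimension of $E$.

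Below, $C$ denotes positive constants depending only on $m$, and $\asymp$ means equality up to such constants. The constants in $O(\cdot)$ are absolute. Put

$$p=1+\frac m2,\qquad\rho_0=\varepsilon^{-(p^2-1)/(p^2+1)}.$$

**Theorem 1.** Let $m\ge1$. For $0<\varepsilon\le1/C$ and $400\le\rho\le\infty$,

$$\mathcal N_m(\varepsilon,\rho)\asymp\varepsilon^{-p}\min\{\rho,\rho_0\}^{-p(p-1)/(p+1)}.\tag{4}$$

In particular,

$$\mathcal N_m(\varepsilon,\infty)\asymp\varepsilon^{-\frac{2(m+2)^2}{(m+2)^2+4}},\qquad\mathcal N_m(\varepsilon,400)\asymp\varepsilon^{-1-m/2}.$$

The upper bound is attained by a deterministic method. The lower bound also holds for randomized methods that succeed with probability at least $2/3$. For deterministic methods it holds even when $R=\mathbb R^m$ and $W$ is a single point, and hence for any criterion.

The upper bound is proved in this section and the lower bound in Section 3. Passing to $F(D\,\cdot)/(LD)$, $R/D$ and $d(D\,\cdot)/D$, we assume here that $L=D=1$. We also assume $\varepsilon\le1$.

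We need one known result. Let $G$ be monotone and $\ell$-Lipschitz, let $G'$ be maximal monotone, and let $\hat w$ be a root of $G+G'$. From any $w_0$, using $O(k)$ evaluations of $G$ and of a resolvent of $G'$, one can compute $w$ and $e\in(G+G')w$ with $\|e\|\le\ell\|w_0-\hat w\|/k$ [5, 6]. If $G'=0$ and $G$ is the gradient of a convex function, the denominator may be replaced by $k^2$ [17, 18].

**Lemma 1.** Let $G$ be $3$-Lipschitz and strongly monotone with modulus $\mu\in(0,1]$. Then $O(1/\mu)$ evaluations give $w$ and $e\in(G+G')w$ with $\|e\|\le\mu\|w-w_0\|/3$. In the gradient case $O(1/\sqrt\mu)$ evaluations suffice.

**Proof.** A root $\hat w$ exists. Choose $k$ so that $\|e\|\le\mu\|w_0-\hat w\|/4$. Strong monotonicity gives $\|w-\hat w\|\le\|w_0-\hat w\|/4$. Hence $\|w-w_0\|\ge\frac34\|w_0-\hat w\|$. ∎

Call $(\bar z,\bar\lambda,\bar u)$ a *certificate with defect $\eta$* if $\|\bar u\|\le\varepsilon/2$ and

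$$\langle u-\bar u,z-\bar z\rangle\ge-\eta\qquad\text{whenever }u\in T(\bar\lambda)z.\tag{5}$$

The next lemma is a computational form of the Brøndsted-Rockafellar property of enlargements [13].

**Lemma 2.** Given a certificate with defect $\eta\ge\varepsilon$, one can find in $O(\eta/\varepsilon^2)$ calls a point $z$ with $\operatorname{dist}(0,T(\bar\lambda)z)\le\varepsilon$ and $\|z-\bar z\|\le5\eta/\varepsilon$.

**Proof.** Put $\mu=\varepsilon^2/(12\eta)$. Apply Lemma 1, starting at $\bar z$, to the mapping $T(\bar\lambda)z-\bar u+\mu(z-\bar z)$. We obtain $u\in T(\bar\lambda)z$ with

$$u-\bar u=e-\mu(z-\bar z),\qquad\|e\|\le\mu a/3,\qquad a=\|z-\bar z\|.$$

By (5), $\frac23\mu a^2\le\eta$. Thus $a\le\sqrt{18}\,\eta/\varepsilon$ and $\|u-\bar u\|\le\frac43\mu a\le\varepsilon/2$. ∎

It remains to find a certificate with a small defect and a good value of $d$. Let $H$ be the second component of $F_0$, and put

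$$h^*=H(z^*,\lambda^*),\qquad c^*=\lambda^*+h^*.$$

The unknown vector $c^*$ lies in the ball of radius $2$ about $H(0,0)$. Fix two scales $\gamma,\Gamma$ with $\varepsilon\le\gamma\le\Gamma\le1$. Cover this ball by at most $C\Gamma^{-m/2}$ balls of radius $\sqrt\Gamma$, called *blocks*. In each block choose a $\sqrt\gamma$-net of at most $C(\Gamma/\gamma)^{m/2}$ points, called *nodes*.

Let $P$ be a nonempty closed convex subset of the unit ball of $\mathbb R^m$, and let $N_P$ be its normal cone mapping. A *step* from $x\in E$ with node $c$ applies Lemma 1, with $\mu=\gamma$ and $w_0=(x,0)$, to

$$G(z,\lambda)=F_0(z,\lambda)+(\gamma(z-x),\ \lambda-c),\qquad G'=B\times N_P.$$

It costs $O(1/\gamma)$ calls. It gives $(z,\lambda)$ with $\lambda\in P$, together with $(u,h)\in F(z,\lambda)$ and $n\in N_P\lambda$, such that

$$\begin{gathered}e'=u+\gamma(z-x),\qquad e''=h+\lambda-c+n,\\ \|e'\|,\ \|e''\|\le\gamma(1+a)/3,\qquad a=\|z-x\|.\end{gathered}\tag{6}$$

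The step is *accepted* if $\langle u,z\rangle\ge-2\gamma(1+a)$.

The *test of a block on $P$* starts with $x=0$ and with all nodes of the block. It repeatedly makes a step from $x$ with any remaining node.

- If the step is accepted, $x$ is replaced by $x-u/\gamma$.
- Otherwise the node is deleted and $x$ is kept.

The test succeeds when $K=\lceil64\gamma^2/\varepsilon^2\rceil$ steps have been accepted. It fails when no node remains. A test on an empty set fails by definition.

**Lemma 3.** If $\lambda^*\in P$ and the block has a node $c$ with $\|c-c^*\|\le2\sqrt\gamma$, then the test succeeds. Every successful test gives a certificate with defect $60\Gamma$, with $\bar\lambda\in P$ and $\|\bar z\|\le81\gamma/\varepsilon$.

**Proof.** Let $\lambda^*\in P$. By (6),

$$h-h^*=(c-c^*)-(\lambda-\lambda^*)-n+e''.$$

Monotonicity of $F$ and the inequality $\langle n,\lambda-\lambda^*\rangle\ge0$ give

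$$\langle u,z-z^*\rangle\ge-\langle h-h^*,\lambda-\lambda^*\rangle\ge-\tfrac14\|c-c^*\|^2-2\|e''\|.\tag{7}$$

Also $|\langle u,z^*\rangle|\le\gamma a+\|e'\|$. Hence every step with the stated node is accepted, and this node is never deleted.

Now consider any successful test. Number its accepted steps by $t=1,\dots,K$, and denote averages over them by a bar. Since $x_t=x_{t-1}-u_t/\gamma=z_t-e'_t/\gamma$, we have for every $y\in E$

$$\frac2\gamma\langle u_t,z_t-y\rangle=\|x_{t-1}-y\|^2-\|x_t-y\|^2+\frac{\|e'_t\|^2}{\gamma^2}-a_t^2.\tag{8}$$

Take $y=0$ and use acceptance:

$$\|x_t\|^2-\|x_{t-1}\|^2\le4(1+a_t)+\frac{(1+a_t)^2}9-a_t^2\le16-\frac{a_t^2}2.$$

Therefore $\|x_t\|\le4\sqrt K$, $\sum a_t^2\le32K$, and $\|z_t\|\le10\sqrt K\le81\gamma/\varepsilon$. Moreover, $\|\bar u\|=\gamma\|x_K\|/K\le\varepsilon/2$.

Next take $y=\bar z$ in (8). As $(1+a)^2/9-a^2\le1$, summation gives

$$\eta_1:=\frac1K\sum_t\langle u_t,z_t-\bar z\rangle\le\frac\gamma{2K}(100K+K)\le51\gamma.$$

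Let $c_0$ be the centre of the block. Using $\bar\lambda\in P$, $\sum(\lambda_t-\bar\lambda)=0$ and $\bar a\le6$, we get

$$\begin{aligned}\eta_2&:=\frac1K\sum_t\langle h_t,\lambda_t-\bar\lambda\rangle\\&=\frac1K\sum_t\langle(c_t-c_0)-(\lambda_t-\bar\lambda)-n_t+e''_t,\ \lambda_t-\bar\lambda\rangle\le\frac\Gamma4+5\gamma.\end{aligned}$$

Finally, let $(u,h)\in F(z,\bar\lambda)$. Average the monotonicity inequalities between this pair and the $K$ accepted pairs. The result is

$$0\le\langle u-\bar u,z-\bar z\rangle+\eta_1+\eta_2,$$

which proves (5) with $\eta=60\Gamma$. ∎

**Theorem 2.** Let (a)-(c) hold and $\varepsilon\le\gamma\le\Gamma\le1$. Put $q=\lceil\Gamma^{-m/2}\rceil+1$. An $(\varepsilon,400\Gamma/\varepsilon)$-solution can be found with at most

$$C\left\lceil\frac{\log(2/\varepsilon)}{\log q}\right\rceil\left(\gamma^{-m/2}+\Gamma^{-m/2}\frac{\gamma^2}{\varepsilon^2}\right)\tag{9}$$

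steps and $O(\Gamma/\varepsilon^2)$ further calls.

**Proof.** Put $P_s=\{\lambda\in R:\|\lambda\|\le1,\ d(\lambda)\le s\}$. By Lemma 3, a block containing $c^*$ succeeds on $P_s$ whenever $s\ge d^*$.

We maintain a certificate with $\bar\lambda\in P_s$ and a number $\Delta$ with $s\le d^*+\Delta$. Initially $s=d(0)+1$ and $\Delta=2$, and a certificate is found by testing all blocks.

A round goes through the blocks in order, testing the current block on $P_{s-\Delta/q}$. After a success we keep the new certificate, decrease $s$ by $\Delta/q$ and stay with the same block. After a failure we pass to the next block. The round ends after $q$ successes or when all blocks have failed.

In the first case $s\le d^*$. In the second case a block containing $c^*$ has failed at a level not below the final value of $s-\Delta/q$, so $s-\Delta/q<d^*$. In both cases $\Delta$ may be replaced by $\Delta/q$.

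After $\lceil\log(2/\varepsilon)/\log q\rceil$ rounds we have $\Delta\le\varepsilon$. A round contains at most $C\Gamma^{-m/2}$ tests, and a test contains at most $C(\Gamma/\gamma)^{m/2}+K$ steps. This gives (9). Lemma 2 is applied once, to the last certificate. It returns a point with $\|z\|\le81\gamma/\varepsilon+300\Gamma/\varepsilon$. ∎

**Corollary 1.** The upper bound in (4) holds.

**Proof.** For $1\le t\le\rho_0$ put

$$\Gamma=\varepsilon t,\qquad\gamma=\varepsilon\,t^{(p-1)/(p+1)}.\tag{10}$$

Then $\varepsilon\le\gamma\le\Gamma\le\varepsilon^{2/(p^2+1)}$, and

$$\varepsilon^2\Gamma^{p-1}=\gamma^{p+1},\qquad\Gamma/\varepsilon^2\le\gamma^{-p},\tag{11}$$

with equality in the second relation when $t=\rho_0$. The number of rounds is at most $C$, and the two summands in (9) are equal. The total number of calls is therefore at most $C\gamma^{-p}$. Take $t=\min\{\rho/400,\rho_0\}$. ∎

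**Corollary 2.** Uniformly in $m$, $\mathcal N_m(\varepsilon,\infty)=O(\varepsilon^{-2}\log(2/\varepsilon))$.

**Proof.** Take $\gamma=\Gamma=1$ and use one block, whose centre $H(0,0)$ is its only node. This node satisfies the hypothesis of Lemma 3, so the proof of Theorem 2 applies with absolute constants. ∎

## 3. THE CASE OF LINEAR CORRECTION

Let $T:E\to E$ be monotone and Lipschitz, and let $J:\mathbb R^m\to E$ be a known linear mapping. Put

$$T(\lambda)z=Tz-J\lambda,\qquad F_0(z,\lambda)=(Tz-J\lambda,\ J^{\mathrm T}z),\qquad B=0.\tag{12}$$

A call now amounts to one evaluation of $T$. We prove the lower bound in this case, with $E=X\times\mathbb R^m$, $J\lambda=(0,\lambda)$ and $R=\mathbb R^m$. Thus the last $m$ equations may be shifted freely.

The hard mapping hides a root at one point of a cube. Every small dyadic subcube carries a chain of directions, which a method can learn only one at a time. There are two variants, a *skew* one ($\kappa=1$) and a *potential* one ($\kappa=0$).

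Let $I=[0,1]^m$, and let $\delta<r\le1$ be integer powers of $2$. Put

$$N=\delta^{-m-1-\kappa},\qquad C_1=24\cdot496^m.$$

A *small cube* is a closed dyadic cube $Q\subset I$ with side $\delta_Q\in[\delta,r/2]$. For such a cube put $n_Q=C_1N\delta_Q^m$, which is an integer. For $I$ itself put, by convention, $\delta_I=r$ and $n_I=N$.

Each of these cubes, including $I$, has a *chain* of indices $j=(Q,i)$, $1\le i\le n_Q$. For such an index put

$$Q_j=Q,\qquad b_j=\delta_Q^2\Big(2+\frac i{n_Q}\Big),\qquad\beta_j=\beta_Q=\begin{cases}\delta_Q,&\kappa=1,\\ \delta_Q/\sqrt{2n_Q},&\kappa=0.\end{cases}$$

Assign orthonormal vectors $v_j\in X$ to the chain indices, and write $x_j=\langle v_j,x\rangle$. Given $c\in I$, add one more index $*$, with $Q_*=\{c\}$, $b_*=5\delta^2$, $\beta_*=0$ and $v_*=0$.

Define a skew-symmetric matrix $U$ by $(U\theta)_*=0$ and

$$(U\theta)_{(Q,i)}=\kappa\delta_Q^2\Big(\sum_{k<i}\theta_{(Q,k)}-\sum_{k>i}\theta_{(Q,k)}\Big).$$

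For a closed convex set $Q$, the function $\psi_Q(y)=\frac12\|y\|^2-\frac12\operatorname{dist}^2(y,Q)$ is convex, and its gradient is the projection $\Pi_Qy$. Put $\omega_Q=\psi_I-\psi_Q$ and $\hat y=\Pi_Iy$. For $Q\subset I$ the projection inequality gives

$$\omega_Q(y)\ge\tfrac12\operatorname{dist}^2(\hat y,Q),\qquad\omega_Q(y)=0\ \text{ if }\hat y\in Q.\tag{13}$$

For $(x,y)\in X\times\mathbb R^m$ and a probability vector $\theta$, define the *prices*

$$\pi_j=b_j+\omega_{Q_j}(y)+(U\theta)_j-\beta_jx_j,\qquad\tau=\min_j\pi_j.$$

Call $\theta$ *admissible* if $\pi_j=\tau$ whenever $\theta_j>0$.

Put $\sigma=\min_Q\delta_Q/(4n_Q)$, and let $\Omega$ be either $5/\varepsilon$ or $\infty$. For $\|x\|\le\Omega$, let $A(x,y)$ consist of the pairs $(u,l)$ with

$$u=u^0+\mu x,\qquad u^0=\sum_j\big(\beta_j\theta_j+(x_j-\sigma)^+\big)v_j,\qquad l=\sum_j\theta_j\Pi_{Q_j}y.\tag{14}$$

Here $\theta$ is admissible, $\mu\ge0$, and $\mu=0$ unless $\|x\|=\Omega$.

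**Lemma 4.** The mapping $A$ is maximal monotone. The formula

$$T_c(x+u,\ y+l)=(u,l),\qquad(u,l)\in A(x,y),$$

defines a firmly nonexpansive mapping on $E$. For $\kappa=0$ it is the gradient of a convex function. If $\varepsilon\le1/C$, then $T_cz^*=Jc$ for some $z^*$ with $\|z^*\|\le C$. If $\Omega=\infty$, then $W=\{c\}$.

**Proof.** First omit the constraint $\|x\|\le\Omega$ and the term $\mu x$. Write $w=(x,y)$ and $g_j(w)=\beta_jx_j+\psi_{Q_j}(y)-b_j$. Let $\theta,\theta'$ be admissible at $w,w'$. Convexity of the $g_j$, and then admissibility, give

$$\begin{aligned}\Big\langle\sum_j\theta_j\nabla g_j(w)-\sum_j\theta'_j\nabla g_j(w'),\ w-w'\Big\rangle&\ge\langle\theta-\theta',g(w)-g(w')\rangle\\&\ge\langle\theta-\theta',U(\theta-\theta')\rangle=0.\end{aligned}$$

The terms $(x_j-\sigma)^+v_j$ are also monotone. The admissible $\theta$ are the solutions of a monotone affine variational inequality on a simplex, so they form a nonempty convex compact set. The mapping is thus monotone and upper semicontinuous, with nonempty convex compact values everywhere. Hence it is maximal.

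Adding the normal cone of $\{\|x\|\le\Omega\}$ preserves maximality, and $T_c$ is the Yosida approximation of $A$ [19, Ch. 12]. For $\kappa=0$, $A$ is the subdifferential of $\max_jg_j+\frac12\sum_j[(x_j-\sigma)^+]^2$ restricted to $\|x\|\le\Omega$. Then $T_c$ is the gradient of the Moreau envelope.

To find a root, take $y=c$ and $\theta_*=1$. Then $U\theta=0$ and $\pi_*=5\delta^2$. At most $7^m$ cubes of side $\delta$ are at distance less than $\sqrt6\,\delta$ from $c$. On their chains put $x_j=-3\delta^2/\beta_j$, and let all other components of $x$ vanish. By (13), all prices are at least $5\delta^2$.

We have $\|x\|^2\le CN\delta^{m+2}$ if $\kappa=1$, and $\|x\|^2\le CN^2\delta^{2m+2}$ if $\kappa=0$. In both cases $\|x\|\le C\le\Omega$. Thus $(0,c)\in A(x,c)$, and we take $z^*=(x,2c)$.

If $\Omega=\infty$, then $u=0$ in (14) forces $\theta_*=1$, and so $l=c$. ∎

We now describe an adversary whose answers do not involve $c$. Every chain index is *open* or *closed*. Initially all are closed. The first closed index of a chain is its *front*. A cube whose chain is entirely open is *exhausted*.

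Given a query $z=(\xi,\zeta)$, the adversary evaluates the mapping constructed as above from the open and front indices only. It then opens those front indices that have a nonzero coefficient in $u^0$. The relation $z=(x+u,y+l)$ gives

$$(1+\mu)x=\xi-u^0.\tag{15}$$

Hence the conditions on $\theta,\mu,y$ and the $x_j$ involve only $\zeta$, $\|\xi\|$ and the numbers $\xi_j$. We choose their values as functions of these data. We extend $\theta$ by zero, so that all indices have prices, while $\tau$ remains the minimum over the open and front indices.

Call the query *blind* if

$$|\xi_j|\le\frac{\sigma\|\xi\|}{2\Omega+1}\qquad\text{for every closed }j.$$

For $\Omega=\infty$ this means $\xi_j=0$.

**Lemma 5.** For a blind query the following hold.

(i) Every front index $j=(Q,i)$ satisfies $\delta_Q^2\le\pi_j-\omega_Q(y)\le5\delta_Q^2$. It is opened only if $\pi_j=\tau$.

(ii) The answer equals $T_cz$ for every $c\in I$ with $5\delta^2+\frac12\|\hat y-c\|^2\ge\tau$.

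**Proof.** If $\Omega<\infty$, then $\|u^0\|\le1+\Omega$, and (15) gives $\|\xi\|/(1+\mu)\le2\Omega+1$. So for either value of $\Omega$, every closed index has $|\xi_j|/(1+\mu)\le\sigma$. Since $u^0_j\ge0$, (15) gives $x_j\le\sigma$. Consequently

$$u^0_j=\beta_j\theta_j,\qquad-\sigma-\beta_j\theta_j\le x_j\le\sigma.$$

For a front index we also have $0\le(U\theta)_j\le\delta_Q^2(1-\theta_j)$ and $2\delta_Q^2\le b_j\le3\delta_Q^2$. Since $\beta_Q,\sigma\le\delta_Q$, assertion (i) follows.

If $j'$ comes after the front $j$ in the same chain, then in both variants

$$\pi_{j'}-\pi_j\ge\frac{\delta_Q^2}{n_Q}+\kappa\delta_Q^2\theta_j-2\beta_Q\sigma-\beta_Q^2\theta_j\ge0.$$

Under the hypothesis of (ii), also $\pi_*\ge\tau$ by (13). Thus $\theta$ remains admissible when all omitted indices are restored, and they contribute nothing to (14). ∎

A query opens at most one index in each chain. Hence $I$ has a front at each of the first $N$ queries. For a blind query among them, (i) gives

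$$\tau\le5r^2.\tag{16}$$

**Lemma 6.** Suppose that the first $N$ queries are blind. Then the adversary's answers to them coincide with the values of $T_c$ for all $c\in I$ outside a set of volume at most $1/8$.

**Proof.** For a small cube $Q$, let $Q^+$ be the concentric cube of side $31\delta_Q$.

Consider a query with $\tau>5\delta^2$. Choose the power $\delta'$ of $2$ with $5\delta'^2<\tau\le20\delta'^2$. Then $\delta'\ge\delta$, and $\delta'\le r/2$ by (16). Let $Q'$ be a small cube of side $\delta'$ containing $\hat y$. By Lemma 5(i) and (13), $Q'$ is already exhausted. We call $Q'$ the cube of this query. Note that $\sqrt{2\tau}<7\delta'$.

If the answer to a query differs from $T_cz$, then Lemma 5(ii) gives $\tau>5\delta^2$ and $\|\hat y-c\|<\sqrt{2\tau}$. Hence $c\in(Q')^+$. It suffices to bound the volume of the union of the $Q^+$ over exhausted small cubes $Q$.

When an index of a small cube $Q$ is opened, Lemma 5(i) gives

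$$\tau\ge\delta_Q^2+\tfrac12\operatorname{dist}^2(\hat y,Q).\tag{17}$$

Call this opening *paid* if $\tau\le20\delta_Q^2$. By (17), the paid openings of one query involve at most three side lengths and at most $16^m$ cubes of each side. Call an exhausted cube paid if all its openings were paid. Then

$$\sum_{Q\text{ paid}}\operatorname{vol}Q^+=\frac{31^m}{C_1N}\sum_{Q\text{ paid}}n_Q\le\frac{31^m\cdot3\cdot16^m}{C_1}=\frac18.$$

If an exhausted cube $Q$ is not paid, one of its indices was opened by a query with $\tau>20\delta_Q^2$. The cube $Q'$ of that query has $\delta'\ge2\delta_Q$, and $\operatorname{dist}(\hat y,Q)<7\delta'$ by (17). In the maximum norm, every point of $Q^+$ is within $16\delta_Q+7\delta'\le15\delta'$ of $\hat y\in Q'$. Thus $Q^+\subset(Q')^+$.

The side increases each time this argument is repeated, so it ends at a paid cube. The union is therefore covered by the $Q^+$ with $Q$ paid. ∎

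Next we estimate the residuals. Let $\Sigma$ be the largest value of $\sum n_Q/\beta_Q^2$, where the sum runs over the small cubes contained in one axis-parallel cube of side $9r$. There are at most $(9r/s)^m$ such cubes of side $s$. Hence

$$\Sigma\le CNr^m\delta^{-2}\quad(\kappa=1),\qquad\Sigma\le CN^2r^m\sum_ss^{m-2}\quad(\kappa=0),\tag{18}$$

where $s$ runs over the powers of $2$ in $[\delta,r/2]$.

**Lemma 7.** Let one of the first $N$ queries be blind, and let its answer satisfy $\|u\|\le\varepsilon\le r/12$. Then

$$9\varepsilon^2\big(\Sigma+N/\beta_I^2\big)\ge1.\tag{19}$$

If in addition $\kappa=1$ and $36\varepsilon^2\Sigma\le1$, then $\|z\|\ge r^2/(96\varepsilon)-\varepsilon$.

**Proof.** By admissibility, skew-symmetry of $U$ and (16),

$$\langle u^0,x\rangle\ge\sum_j\theta_j\beta_jx_j=\sum_j\theta_j\big(b_j+\omega_{Q_j}(y)\big)-\tau\ge-5.$$

If $\mu>0$, then $\varepsilon\Omega\ge\langle u,x\rangle\ge\mu\Omega^2-5$, so $\mu\Omega\le2\varepsilon$. Thus in all cases $\|u^0\|\le3\varepsilon$. By (14),

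$$\sum_j\beta_j^2\theta_j^2\le9\varepsilon^2,\qquad x_j\le\sigma+3\varepsilon\le r.\tag{20}$$

If $\theta_j>0$, then $5r^2\ge\pi_j\ge\omega_{Q_j}(y)-r^2$, because $b_j+(U\theta)_j\ge0$. By (13), $\operatorname{dist}(\hat y,Q_j)<4r$. All small cubes of positive weight therefore lie in the cube of side $9r$ centred at $\hat y$. The Cauchy-Schwarz inequality applied to $\sum\theta_j=1$ now gives (19).

The same inequality shows that the small cubes have total weight at most $3\varepsilon\sqrt\Sigma$. Under the additional assumptions, the chain of $I$ therefore has weight $s\ge1/2$. For the rest of the proof all indices belong to this chain. By (20), $\theta_j\le3\varepsilon/r\le1/4$.

Put $\phi_j=\sum_{k<j}\theta_k-\sum_{k>j}\theta_k$. Integrating $2t-s$ and its square over consecutive subintervals of $[0,s]$ of lengths $\theta_j$, we obtain

$$\sum_j\theta_j\phi_j=0,\qquad\sum_j\theta_j\phi_j^2=\frac13\Big(s^3-\sum_j\theta_j^3\Big)\ge\frac1{32}.$$

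Both $\phi_j$ and $b_j$ are nondecreasing along the chain, so $\sum\theta_j\phi_jb_j\ge0$. If $\theta_j>0$, then $rx_j=b_j+r^2\phi_j-\tau$. Multiply this equality by $\theta_j\phi_j$ and sum. Using $|\phi_j|\le1$ and (20), we get

$$\frac{r^2}{32}\le\sum_jr\theta_j\phi_jx_j\le3\varepsilon\|x\|.$$

Finally, $\|z\|\ge\|x+u\|\ge\|x\|-\varepsilon$. ∎

**Lemma 8.** Consider a method that makes fewer than $N$ calls, and regard its output $z$ as one more query. Let $\dim X$ be sufficiently large.

(i) If the method is deterministic and $\Omega=\infty$, there are vectors $v_j$ and a point $c$ such that all its queries to $T_c$ are blind and receive the adversary's answers.

(ii) If the method is randomized and $\Omega=5/\varepsilon$, there are $v_j$ and $c$ for which this happens with probability at least $3/4$.

**Proof.** Adding zero queries if necessary, assume that there are exactly $N$ queries. Let $n$ be the total number of chain indices.

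(i) Run the adversary with $\xi_j=0$ for all closed $j$. When an index is opened, choose its vector orthogonal to all queries so far and to all vectors already chosen. Choose the remaining vectors in the same way at the end. This is possible if $\dim X\ge N+n$. All queries are blind, and Lemma 6 supplies $c$.

(ii) Fix the random choices of the method. Run it against the adversary with a uniformly distributed orthonormal system $(v_j)$. Let $\xi^t$ be the first component of query $t$. Let $X_t$ be the span of $\xi^1,\dots,\xi^t$ and of the vectors opened by these queries. Let $e_t$ be the normalized component of $\xi^t$ orthogonal to $X_{t-1}$, or zero if this component vanishes.

Condition on the first $t-1$ queries and answers, on the vectors opened by them, and on all products $\langle v_j,\xi^s\rangle$ with $s<t$. These data determine $e_t$. By (15), they do not change when the system $(v_j)$ is moved by an orthogonal transformation that fixes $X_{t-1}$ pointwise. The conditional distribution of the system is therefore invariant under such transformations. Hence

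$$\mathbb E\langle v_j,e_t\rangle^2\le\frac1{\dim X-N-n}.$$

Put $\nu=\sigma/(4\Omega+2)$. For large $\dim X$, we have $\sum_{j,t}\langle v_j,e_t\rangle^2\le\nu^2$ with probability at least $7/8$.

On this event write $\xi^t=\xi'+\xi''$, with $\xi'$ in the span of $e_1,\dots,e_t$ and $\xi''$ in the span of the vectors opened before query $t$. The nonzero $e_s$ are orthonormal, so $|\langle\xi',\xi''\rangle|\le\nu\|\xi'\|\|\xi''\|$. Hence $\|\xi'\|\le2\|\xi^t\|$. For a closed index $j$,

$$|\langle v_j,\xi^t\rangle|=|\langle v_j,\xi'\rangle|\le2\nu\|\xi^t\|.$$

Thus all queries are blind.

Now choose $c$ independently and uniformly in $I$. By Lemma 6, the required event has probability at least $3/4$. Averaging over the random choices of the method, we can fix suitable $(v_j)$ and $c$. ∎

**Theorem 3.** The lower bounds of Theorem 1 hold already for the linear correction (12), with $R=\mathbb R^m$ and firmly nonexpansive $T$.

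**Proof.** By Lemma 4, the mappings $T_c$ give problems with $L=2$ and with $D$ depending only on $m$. Changing $\varepsilon$ and $\rho$ by constant factors changes the right side of (4) by a constant factor. Also $\|T_cz-J\lambda\|\ge\|u\|$ for every $\lambda$. It therefore suffices to prove the bound for finding $z$ with $\|u\|\le\varepsilon$ and $\|z\|\le\rho$, where $\rho\ge1$.

Take $\kappa=1$ and $t=\min\{\rho,\rho_0\}$, and define $\gamma,\Gamma$ by (10). Let $\Lambda$ be a large constant depending on $m$. Choose powers $r,\delta$ of $2$ with

$$\Lambda\Gamma\le r^2<4\Lambda\Gamma,\qquad\Lambda\gamma/16\le\delta^2<\Lambda\gamma/4.$$

For small $\varepsilon$ we have $\delta<r\le1$ and $\varepsilon\le r/12$. The number $N=\delta^{-2p}\asymp\gamma^{-p}$ has the order stated in (4). By (11) and (18),

$$\varepsilon^2\Sigma\le C\varepsilon^2r^{2p-2}\delta^{-2p-2}\le C\Lambda^{-2},$$

where $C$ does not depend on $\Lambda$.

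Suppose that a blind query among the first $N$ has $\|u\|\le\varepsilon$. If $t=\rho_0$, then (11) gives $\varepsilon^2N/r^2\le C\Lambda^{-p-1}$. For large $\Lambda$ this contradicts (19). If $t=\rho$, the second assertion of Lemma 7 gives $\|z\|\ge\Lambda\rho/96-\varepsilon>\rho$.

Thus a method fails whenever the event of Lemma 8 occurs. In the deterministic case $\Omega=\infty$, so $W$ is a single point. ∎

This completes the proof of Theorem 1.

The problems with $\Omega=\infty$ satisfy the regularity assumptions (a) and (b) of [2]. Indeed, every $y$ can be completed to a root by taking all $x_j$ sufficiently negative. The mapping $f\lambda=\{h:(0,h)\in F(z,\lambda)\text{ for some }z\}$ is then the normal cone mapping of $\{c\}$, which is maximal monotone. Since $W=\{c\}$, the deterministic lower bound also covers the nonpotential criteria $S$ of [2]. The upper bound has been proved only for $S=\partial d$.

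For gradients of smooth convex functions, a solvable equation needs only $O(\varepsilon^{-1/2})$ calls [17, 18]. Correction changes this exponent too.

**Theorem 4.** Consider the problems (12) that satisfy (a)-(c) and in which $T$ is the gradient of a convex function. Let $\rho=\infty$ and $\varepsilon\le1/C$. For $m=1$ the least sufficient number of calls has exact order $\varepsilon^{-6/7}$. For $m\ge2$ it lies between

$$\frac{\varepsilon^{-1}}{C\sqrt{\log(1/\varepsilon)}}\qquad\text{and}\qquad O\big(\varepsilon^{-1}\log(1/\varepsilon)\big).$$

The upper bounds are deterministic, and the lower bounds also hold for randomized methods.

**Proof.** For the upper bounds, normalize as in Section 2. In a step, put $\lambda=\Pi_P(c-J^{\mathrm T}z)$, which makes $e''=0$. The remaining mapping

$$z\mapsto Tz-J\Pi_P(c-J^{\mathrm T}z)+\gamma(z-x)$$

is the $3$-Lipschitz gradient of a $\gamma$-strongly convex function. By Lemma 1, $O(\gamma^{-1/2})$ calls give (6) with $\|e'\|\le\gamma a/3$. In the same way, Lemma 2 now costs $O(\sqrt\eta/\varepsilon)$ calls.

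For $m=1$ take $\gamma=\varepsilon^{6/7}$ and $\Gamma=\varepsilon^{2/7}$. By (9) there are $O(\varepsilon^{-3/7})$ steps. The total number of calls is $O(\varepsilon^{-6/7})$.

For arbitrary $m$, make a single step with $x=0$, $c=0$ and $\gamma=\varepsilon^2/6$. Here $\|c^*\|\le2$. If $\lambda^*\in P$, then (7) gives $\langle u,z\rangle\ge-1-\|u\|$. On the other hand, $\langle u,z\rangle\le-\frac23\gamma a^2$ and $\|u\|\le\frac43\gamma a$. Hence $3\|u\|^2\le8\gamma(1+\|u\|)$, which implies $\|u\|\le\varepsilon$. Bisection over the sets $P_s$, with the test $\|u\|\le\varepsilon$, gives the stated bound.

For the lower bounds take $\kappa=0$, so that $N=\delta^{-m-1}$ and $N/\beta_I^2=2N^2/r^2$. By Lemmas 7 and 8, it suffices to choose $r$ and $\delta$ for which (19) is false.

If $m=1$, then by (18) the left side of (19) is at most $C\varepsilon^2(r\delta^{-5}+r^{-2}\delta^{-4})$. Take $r$ and $\delta$ within a factor $2$ of $\Lambda\varepsilon^{1/7}$ and $\Lambda\varepsilon^{3/7}$. For a large constant $\Lambda$ the left side is less than $1$, and $N\asymp\varepsilon^{-6/7}$.

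If $m\ge2$, take $r=1$. The left side of (19) is at most $C\varepsilon^2N^2\log N$. This is less than $1$ for a suitable $N\asymp\varepsilon^{-1}(\log(1/\varepsilon))^{-1/2}$. ∎

## 4. EXAMPLES

Consider the possibly improper convex program

$$\min\{\varphi(x):\ Mx\le b,\ x\ge0\},$$

where $\nabla\varphi$ is Lipschitz. Suppose that $m$ chosen entries of $b$ and of the linear part of $\varphi$ may be changed. For linear programs this is the correction studied in [1] and [2, Section 4]. The optimality conditions of the corrected program are

$$(\nabla\varphi(x)+M^{\mathrm T}y,\ b-Mx)+Bz-J\lambda\ni0,\qquad z=(x,y).$$

Here $B$ is the normal cone mapping of the nonnegative orthant, and $J$ inserts the chosen coordinates. Condition (a) holds. Under (b) and (c), Corollary 1 gives an $(\varepsilon,\infty)$-solution in $C\varepsilon^{-2p^2/(p^2+1)}$ calls, with no Slater condition. We do not claim the lower bound for this special class.

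The second example shows that the choice of norm alone can change the complexity, even when every equation may be corrected. Let $T$ be firmly nonexpansive, and let $\|Tz\|$ attain its minimum in a fixed ball. Then this minimum can be reached within $\varepsilon$ in $\varepsilon^{-1}$ calls, up to constant and logarithmic factors [8].

Now use a norm of the form $d_1(u)+d_2(v)$, as in [2, Section 4], namely

$$d(u,v)=\|u\|+\|v\|_\infty,\qquad u\in X,\quad v\in\mathbb R^{m+1}.$$

The mapping $\widetilde T(z,s)=(T_cz,1)$ on $E\times\mathbb R$ is firmly nonexpansive and has no root. By (14) we have $l\in[0,1]^m$, so

$$d(\widetilde T(z,s))=1+\|u\|.$$

The least correction has norm $1$ and is attained at $(z^*,0)$, where $\|z^*\|\le C$. By the proof of Theorem 3, reaching the value $1+\varepsilon$ requires, in the worst case and in sufficiently high dimension, at least

$$C^{-1}\varepsilon^{-2(m+2)^2/((m+2)^2+4)}$$

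calls, even for a randomized method. For $v\in\mathbb R^2$ this is already of order $\varepsilon^{-18/13}$.
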